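# A Short Regret Proof for Exploration-Exploitation in Non-Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimistic agent whose state space contains unreachable states may search for them forever. The algorithm TUCRL of Fruit, Pirotta and Lazaric avoids this by deleting some transitions from its confidence sets. Its regret is $\widetilde O(D\sqrt{\Gamma S^{\mathtt C}AT})$, where $D$, $\Gamma$ and $S^{\mathtt C}$ are the diameter, branching factor and size of the communicating part of the Markov decision process (MDP). The deletion may exclude the true MDP, and the original analysis copes with this by enlarging the confidence sets and comparing shortest paths in two extended MDPs. In this paper we give a short, self-contained proof that needs neither step. After a burn-in, the truncated sets contain a transition kernel within distance $1/D$ of the true one, and a perturbation of this size at most doubles the usual bound on the span. The proof recovers the whole theorem, applies with or without the enlargement, and sharpens the second-order term.

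## 1 Introduction

In reinforcement learning [1], an agent must *explore* an unknown environment while *exploiting* what it has learnt. In the average-reward setting, its success is measured by its regret against an optimal policy. The algorithm UCRL of Jaksch et al. [2] controls the regret through *optimism*: it plans in the most favourable MDP consistent with its observations. Its analysis rests on two facts, both of which hold because the true MDP is among the plausible ones. The planned gain is at least the optimal gain, and the span of the planned value vector is bounded by the diameter.

**Unreachable states and truncation.** When some states cannot be reached, the diameter is infinite and UCRL may have linear regret. REGAL.C [3] and SCAL [4] avoid this if they are given a bound on the optimal bias span. Fruit, Pirotta and Lazaric [5] removed the need for prior knowledge with TUCRL, which forbids transitions from well-sampled state-action pairs to unvisited states (see also the thesis [6]). Better rates have since been obtained by other algorithms [7, 8], but those results do not bound the regret of TUCRL.

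Truncation may remove the true MDP from the plausible set, so [5] re-establishes the two facts by separate arguments.

- Optimism comes from a shortest-path Bellman equation and the construction of an auxiliary MDP [5, App. D.2].
- For the span, the confidence sets are enlarged. An inspection of the routine that computes optimistic transitions then shows that truncation preserves shortest paths to visited states [5, App. E].
- This controls the span only on the visited states. The regret decomposition has to be restricted to them, and it no longer telescopes directly [5, App. D.3].

In this paper we treat truncation as a *small perturbation of the true MDP*. One elementary lemma (Lem. 2), applied twice to one perturbed kernel, replaces both shortest-path arguments. It bounds the span on *all* reachable states, visited or not, so the regret telescopes as it does for UCRL. It also shows that the enlargement is unnecessary, which to our knowledge is new. The only results we use without proof are the empirical Bernstein inequality, Azuma's inequality and optional stopping.

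**Ideas taken from earlier work.** The regret decomposition and the counting arguments follow [2]. Two ideas come from [5]: unseen transitions from well-sampled pairs have total probability $O(1/D)$ after a burn-in, and optimism is proved in two cases according to whether all reachable states have been visited. In [5] the first idea serves only to prove optimism. Without the perturbation, Lem. 2 is the span-diameter argument of [2, Sec. 4.3] and [3]. The stability of hitting times under perturbation is known as the simulation lemma for stochastic shortest paths [9], [10, Lem. 2], and a related bound is used for stochastic games in [11]. Our contribution is to find a nearby kernel inside the truncated sets and to base the whole analysis on it.

## 2 Preliminaries

Let $M$ be a finite MDP with state set $\mathcal S$ and action sets $\mathcal A_s$, and put $S=|\mathcal S|$ and $A=\max_s|\mathcal A_s|$. Playing $a$ in $s$ gives a reward in $[0,r_{\max}]$ with mean $r(s,a)$, and a next state with law $p_{sa}$. Let $\mathcal S^{\mathtt C}$ be the set of states reachable from the initial state $s_1$, and let $S^{\mathtt C}=|\mathcal S^{\mathtt C}|$. No trajectory leaves this set. We work under the standing assumption of [5].

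**Assumption 1.** *The set $\mathcal S^{\mathtt C}$ is communicating: each of its states is reachable from each of the others.*

For a weakly communicating MDP [12, Sec. 8.3], this says that $s_1$ lies in the communicating class, which is then $\mathcal S^{\mathtt C}$. We assume nothing about the other states, so multi-chain MDPs are covered too.

Let $\tau(s\to s')$ be the least expected time needed to go from $s$ to $s'$, and define
$$
D=\max_{s\ne s'\in\mathcal S^{\mathtt C}}\tau(s\to s'),\qquad
\Gamma=\max_{s\in\mathcal S^{\mathtt C},\,a\in\mathcal A_s}|\operatorname{supp}p_{sa}|,
$$
with $D=1$ if $S^{\mathtt C}=1$. These are the quantities $D^{\mathtt C}$ and $\Gamma^{\mathtt C}$ of [5]. Spans are always taken over $\mathcal S^{\mathtt C}$, that is, $\operatorname{sp}(f)=\max_{\mathcal S^{\mathtt C}}f-\min_{\mathcal S^{\mathtt C}}f$. For distributions $q,q'$ on $\mathcal S^{\mathtt C}$, centring $f$ gives
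$$
(q-q')\cdot f\le \tfrac12\|q-q'\|_1\operatorname{sp}(f). \tag{1}
$$

**Learning problem.** The agent knows only the state set, the action sets and $r_{\max}$. At time $t$ it plays $a_t$ in $s_t$ and receives $r_t$. Its regret is $\Delta(T)=\sum_{t=1}^T(g^*-r_t)$, where $g^*$ is the best long-run average reward achievable from $s_1$. The algorithm and the regret both scale with $r_{\max}$, so we set $r_{\max}=1$ everywhere except in the statement of Thm. 1.

## 3 Truncated Upper-Confidence for Reinforcement Learning (TUCRL)

We recall the algorithm of [5]. It takes a parameter $\delta\in(0,1)$ and runs in episodes. Episode $k$ starts at time $t_k$, when the set of visited states is $V_k=\{s_1,\dots,s_{t_k}\}\subseteq\mathcal S^{\mathtt C}$. Let $N_k(s,a)$ be the number of plays of $(s,a)$ before $t_k$, and put
$$
N_k^+=\max\{1,N_k\},\qquad N_k^\pm=\max\{1,N_k-1\},\qquad b_k=\ln(2SAt_k/\delta).
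$$

**Confidence sets.** Fix a pair $(s,a)$. Let $\hat r$ and $\hat p$ be its empirical mean reward and empirical next-state distribution at time $t_k$. Let $\hat\sigma_r^2$ be the empirical variance of its rewards, and let $\hat\sigma_x^2=\hat p(x)(1-\hat p(x))$ for $x\in\mathcal S$. All these estimates are zero if $N_k(s,a)=0$. For $i\in\{r\}\cup\mathcal S$, define the width
$$
\beta_i=\sqrt{\frac{14\,\hat\sigma_i^2\,b_k}{N_k^+(s,a)}}+\frac{49\,b_k}{3N_k^\pm(s,a)}. \tag{2}
$$
The set $B_{r,k}(s,a)$ consists of the numbers in $[0,1]$ within $\beta_r$ of $\hat r$. The set $B_{p,k}(s,a)$ consists of the distributions $q$ on $\mathcal S$ with $|q(x)-\hat p(x)|\le\beta_x$ for all $x$. For a pair that has never been played, the widths exceed $1$ and impose no constraint.

**Truncation.** The poorly sampled pairs form the set
$$
\mathcal K_k=\big\{(s,a): s\in V_k,\ N_k^\pm(s,a)\le\sqrt{t_k/(SA)}\big\}.
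$$
We call $(s,a)$ *truncated* if $s\in V_k$ and $(s,a)\notin\mathcal K_k$. For a truncated pair, $\overline B_{p,k}(s,a)$ is the set of $q\in B_{p,k}(s,a)$ supported on $V_k$. For every other pair, $\overline B_{p,k}(s,a)=B_{p,k}(s,a)$.

In [5], TUCRL is presented with the sets $\overline B_{p,k}$ and analysed with larger ones. To cover every version, we let it plan with any compact sets of distributions $P_k(s,a)$, determined by the past, such that:

- **(P1)** $P_k(s,a)\supseteq\overline B_{p,k}(s,a)$ for every pair;
- **(P2)** for a truncated pair, every $q\in P_k(s,a)$ is supported on $V_k$ and satisfies $\|q-\hat p\|_1\le2\sum_{x\in\mathcal S}\beta_x$.

App. A checks these conditions for the versions in [5].

**Planning.** Let $E_k=V_k$ if $\mathcal K_k=\emptyset$, and $E_k=\mathcal S$ otherwise. For $v\in\mathbb R^{E_k}$ and $s\in E_k$, set
$$
L_kv(s)=\max_{a\in\mathcal A_s}\Big\{\max B_{r,k}(s,a)+\max_{q\in P_k(s,a)}q\cdot v\Big\},
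$$
which is well defined by (P2). TUCRL runs value iteration until it holds a vector $v_k$ such that, with $g_k:=\max_{E_k}(L_kv_k-v_k)$,
$$
g_k-1/\sqrt{t_k}\ \le\ L_kv_k(s)-v_k(s)\ \le\ g_k\qquad(s\in E_k). \tag{3}
$$
The policy $\pi_k$ picks an action attaining the maximum in $L_kv_k(s)$. Our proof uses only (3), however $v_k$ is computed.

**Execution.** The agent follows $\pi_k$ for at least one step. It ends the episode on arriving in a state $s$ such that either

- (i) no action was played in $s$ before time $t_k$, or
- (ii) the pair $(s,\pi_k(s))$ has been played more than $N_k^+(s,\pi_k(s))$ times in this episode.

In particular, all actions of episode $k$ are played in $V_k$. The proof is unchanged if "more than" is replaced by "at least", as in UCRL.

### 3.1 Analysis of TUCRL

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the regret of TUCRL satisfies, for all $T>1$ simultaneously,*
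$$
\Delta(T)\le 215\,r_{\max}D\sqrt{\Gamma S^{\mathtt C}AT\ell}\;+\;4400\,r_{\max}\big(DS^{\mathtt C}+D^2\Gamma^2\big)SA\,\ell^2,
$$
*where $\ell=\ln(2SAT/\delta)$. In particular,*
$$
\Delta(T)=O\!\left(r_{\max}D\sqrt{\Gamma S^{\mathtt C}AT\ln\frac{SAT}{\delta}}+r_{\max}D^2S^3A\ln^2\frac{SAT}{\delta}\right).
$$

The second bound is Theorem 1 of [5]. It follows from the first because $\Gamma\le S^{\mathtt C}\le S$, $D\ge1$ and $\ell\le2\ln(SAT/\delta)$. The first bound is sharper when $\Gamma\ll S$: up to logarithms, its second term grows linearly in the number of unreachable states instead of cubically.

We begin with the usual concentration statement, proved in App. B.1.

**Lemma 1.** *With probability at least $1-\delta/2$, every episode $k$ satisfies*
$$
r(s,a)\in B_{r,k}(s,a)\quad\text{and}\quad p_{sa}\in B_{p,k}(s,a)\qquad\text{for all }(s,a). \tag{4}
$$

We call episode $k$ *regular* if (4) holds and $t_k\ge SA\,(33D\Gamma b_k)^2$. Regularity is determined by the history up to time $t_k$.

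**Span under perturbation.** A function that increases slowly in expectation under every action has small span. This remains true if the expectation is taken under a slightly wrong kernel.

**Lemma 2.** *Let $f:\mathcal S^{\mathtt C}\to\mathbb R$ and $c\ge0$. Suppose that for every $s\in\mathcal S^{\mathtt C}$ and $a\in\mathcal A_s$ there is a distribution $p'_{sa}$ on $\mathcal S^{\mathtt C}$ with*
$$
\|p'_{sa}-p_{sa}\|_1\le 1/D\qquad\text{and}\qquad p'_{sa}\cdot f\le f(s)+c.
$$
*Then $\operatorname{sp}(f)\le2cD$.*

*Proof.* Put $c'=c+\operatorname{sp}(f)/(2D)$. By (1), $p_{sa}\cdot f\le f(s)+c'$ for all these pairs. In the true MDP, start from a minimiser $x_0$ of $f$ and follow a policy that reaches a maximiser at a time $\tau$ with $\mathbb E\tau\le D$. Along the trajectory $(x_i)$, the process $f(x_i)-c'i$ is a supermartingale with bounded increments. Optional stopping gives
$$
\operatorname{sp}(f)=\mathbb Ef(x_\tau)-f(x_0)\le c'D=cD+\tfrac12\operatorname{sp}(f).\qquad\square
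$$

**Optimism and span.** We now find such a kernel inside the truncated sets.

**Lemma 3.** *In every regular episode $k$:* (a) $\mathcal S^{\mathtt C}\subseteq E_k$; (b) $\operatorname{sp}(v_k)\le4D$; (c) $g_k\ge g^*$.

*Proof.* For each pair $(s,a)$ with $s\in\mathcal S^{\mathtt C}$, we construct $p'_{sa}\in\overline B_{p,k}(s,a)$, supported on $\mathcal S^{\mathtt C}$, with $\|p'_{sa}-p_{sa}\|_1\le1/D$. If the pair is not truncated, take $p'_{sa}=p_{sa}$.

If it is truncated, then $N_k^\pm(s,a)>33D\Gamma b_k>1$, so $\hat p$ is a distribution on $V_k$. For $x\notin V_k$ we have $\hat p(x)=\hat\sigma_x^2=0$. Hence, by (2) and (4), the mass $\eta$ that $p_{sa}$ puts outside $V_k$ satisfies
$$
\eta\le\Gamma\cdot\frac{49\,b_k}{3N_k^\pm(s,a)}\le\frac1{2D}.
$$
Obtain $p'_{sa}$ by moving this mass to states $x\in V_k$ with $p_{sa}(x)<\hat p(x)$, without raising any of them above $\hat p(x)$. There is enough room, since $\sum_{x\in V_k}(\hat p(x)-p_{sa}(x))=\eta$. The result is supported on $V_k$, and each of its coordinates lies between those of $p_{sa}$ and $\hat p$. Thus $p'_{sa}\in\overline B_{p,k}(s,a)$, and $\|p'_{sa}-p_{sa}\|_1=2\eta\le1/D$.

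(a) If $\mathcal K_k\neq\emptyset$, then $E_k=\mathcal S$. Otherwise every pair with $s\in V_k$ is truncated, so $p'$ never leaves $V_k$. The indicator $f$ of $\mathcal S^{\mathtt C}\setminus V_k$ then satisfies the hypothesis of Lem. 2 with $c=0$, so it is constant. As $f(s_1)=0$, we get $\mathcal S^{\mathtt C}=V_k=E_k$.

(b) At a maximiser $s$ of $v_k$ over $E_k$ we have $L_kv_k(s)\le1+v_k(s)$, so $g_k\le2$ by (3). By (a), (P1), (4) and (3),
$$
r(s,a)+p'_{sa}\cdot v_k\ \le\ L_kv_k(s)\ \le\ v_k(s)+g_k\qquad(s\in\mathcal S^{\mathtt C},\ a\in\mathcal A_s). \tag{5}
$$
Rewards are nonnegative, so Lem. 2 applies to $v_k$ with $c=2$.

(c) If $V_k=\mathcal S^{\mathtt C}$, no mass was moved and $p'=p$. Summing (5) along a trajectory shows that any policy earns at most $ng_k+\operatorname{sp}(v_k)$ in expectation over $n$ steps, so $g^*\le g_k$. Otherwise pick $s\in\mathcal S^{\mathtt C}\setminus V_k$, which lies in $E_k$ by (a). Its confidence sets impose no constraint, so $L_kv_k(s)\ge1+v_k(s)$ and $g_k\ge1\ge g^*$. $\square$

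**Per-episode regret.** Fix $T>1$. For a step $t\le T$ of episode $k$, write $p_t=p_{s_ta_t}$ and
$$
n_t=N_k^\pm(s_t,a_t),\qquad w_t=4\sqrt{\frac{\Gamma\ell}{n_t}}+\frac{17S\ell}{n_t}.
$$
At the pair $(s_t,a_t)$, the vector $\hat p$ has at most $\Gamma$ nonzero entries, so $\sum_x\hat\sigma_x\le\sum_x\sqrt{\hat p(x)}\le\sqrt\Gamma$. Also $b_k\le\ell$ and $n_t\le t_k$. Therefore each of $\beta_r$, $\sum_x\beta_x$ and $1/\sqrt{t_k}$ is at most $w_t$.

We claim that if episode $k$ is regular, then
$$
g^*-r(s_t,a_t)\le p_t\cdot v_k-v_k(s_t)+e_t,\qquad
e_t:=9Dw_t+5D\,\mathbb 1\big\{n_t\le\sqrt{T/(SA)}\big\}. \tag{6}
$$
If $(s_t,a_t)\in\mathcal K_k$, then $e_t\ge5D$. The claim follows because the left side is at most $1$ and $p_t\cdot v_k-v_k(s_t)\ge-4D$.

Otherwise the pair is truncated. Let $\tilde r$ and $\tilde p$ attain the maxima for the action $a_t$ in $L_kv_k(s_t)$. By Lem. 3(c) and (3),
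$$
g^*\le g_k\le\tilde r+\tilde p\cdot v_k-v_k(s_t)+w_t.
$$
By (4), $\tilde r\le r(s_t,a_t)+2w_t$. By (P2) and (4), $\tilde p$ is supported on $\mathcal S^{\mathtt C}$ and $\|\tilde p-p_t\|_1\le3w_t$. Then (1) and Lem. 3(b) give $(\tilde p-p_t)\cdot v_k\le6Dw_t$. The errors add up to at most $9Dw_t$, which proves (6).

For every step $t\ge1$ of a regular episode $k$, define
$$
X_t=r(s_t,a_t)+p_t\cdot v_k-r_t-v_k(s_{t+1}),
$$
and put $X_t=0$ at all other steps. Inequality (6) reads $g^*-r_t\le v_k(s_{t+1})-v_k(s_t)+X_t+e_t$. The trajectory stays in $\mathcal S^{\mathtt C}$, so summing over the steps $t\le T$ of one regular episode gives
$$
\sum_t(g^*-r_t)\le4D+\sum_t(X_t+e_t). \tag{7}
$$

**Summing over episodes.** The following deterministic counts are proved in App. B.2.

**Lemma 4.** *Let $m$ be the number of episodes started by time $T>1$. Then $m\le13S^{\mathtt C}A\ell$, every episode satisfies $t_{k+1}\le4t_k$, and*
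$$
\sum_{t\le T}\frac1{\sqrt{n_t}}\le5\sqrt{S^{\mathtt C}AT},\qquad
\sum_{t\le T}\frac1{n_t}\le10S^{\mathtt C}A\ell,\qquad
\sum_{t\le T}\mathbb 1\big\{n_t\le\sqrt{T/(SA)}\big\}\le5\sqrt{S^{\mathtt C}AT}.
$$

*Proof of Theorem 1.* Both $v_k$ and the regularity of episode $k$ are determined at time $t_k$, so $(X_t)$ is a martingale difference sequence. By Lem. 3(b), $|X_t|\le1+4D\le5D$. Azuma's inequality [13] therefore gives
$$
\mathbb P\Big(\sum_{t\le T}X_t\ge\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{2T(5D)^2}\Big)\qquad(\lambda>0).
$$
For $\lambda=10D\sqrt{T\ell}$, the right side is $e^{-2\ell}\le\delta/(4T^2)$, and these bounds sum over $T$ to less than $\delta/2$. So with probability at least $1-\delta$, the event of Lem. 1 holds and $\sum_{t\le T}X_t\le10D\sqrt{T\ell}$ for all $T$. We work on this event.

A non-regular episode started by time $T$ has $t_k<T_0:=SA(33D\Gamma\ell)^2$, so it ends before time $4T_0$. Together, these episodes contribute at most $4T_0$ to the regret. Summing (7) over the other episodes and using Lem. 4,
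$$
\begin{aligned}
\Delta(T)&\le4T_0+4Dm+10D\sqrt{T\ell}+\sum_{t\le T}e_t\\
&\le4356\,D^2\Gamma^2SA\ell^2+52\,DS^{\mathtt C}A\ell+10D\sqrt{T\ell}\\
&\qquad+180\,D\sqrt{\Gamma S^{\mathtt C}AT\ell}+1530\,DS^{\mathtt C}SA\ell^2+25\,D\sqrt{S^{\mathtt C}AT}.
\end{aligned}
$$
Since $\ell\ge1$, collecting terms gives the theorem. $\square$

## 4 Conclusion

The regret bound of TUCRL does not require the truncated confidence sets to contain the true MDP or to preserve its shortest paths. It is enough that they contain a kernel within distance $1/D$ of the true one, and they do so once the burn-in is over. The analysis of UCRL then applies with one extra term for the poorly sampled pairs. We have not tried to optimise the constants or the length of the burn-in.

## A Algorithmic Details

Three choices of transition sets appear in [5]. Each contains $\overline B_{p,k}$, and each gives no mass to unvisited states at truncated pairs. It remains to check the $\ell_1$ bound in (P2). This is trivial for a pair that has never been played, so we may assume that $\hat p$ is a distribution.

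1. The sets $\overline B_{p,k}$ themselves [5, Sec. 3] satisfy $\|q-\hat p\|_1\le\sum_x\beta_x$.
2. The version analysed in [5, Apps. C–E] uses the truncated $\ell_1$-ball of radius $\sum_x\beta_x$ around $\hat p$, and switches to the first choice once $V_k=\mathcal S$. The bound holds by definition.
3. The version of [5, App. F] raises the upper ends of some intervals and keeps the constraints $q(x)\ge\hat p(x)-\beta_x$. Hence $\|q-\hat p\|_1=2\sum_x(\hat p(x)-q(x))_+\le2\sum_x\beta_x$.

The third version writes its truncation test as $\min\{1,49b_k/(3N_k^\pm)\}<\frac{49}{3}b_k\sqrt{SA/t_k}$. In regular episodes the right side is below $1$, so this test agrees with ours. Those are the only episodes in which the proof uses the sets $P_k$.

## B Concentration and Counting

### B.1 Confidence bounds (proof of Lem. 1)

We use the empirical Bernstein inequality [14, Thm. 1]. Let $Z_1,\dots,Z_n$ be i.i.d. in $[0,1]$, with mean $\mu$, empirical mean $\bar Z$ and empirical variance $\hat\sigma^2=\frac1n\sum_i(Z_i-\bar Z)^2$. For every $u>0$, with probability at least $1-3e^{-u}$,
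$$
|\bar Z-\mu|\le\sqrt{2\hat\sigma^2u/n}+3u/n.
$$

We may draw the successive outcomes of each pair in advance, as an i.i.d. sequence. For each pair and each $n\ge1$, apply the inequality with $u=5\ln(2SAn/\delta)$ to the first $n$ rewards, and likewise to each of the $S$ next-state indicators. The total failure probability is at most
$$
3SA(S+1)\sum_{n\ge1}\Big(\frac{\delta}{2SAn}\Big)^5\le\frac\delta2.
$$
If $N_k(s,a)=n\ge1$, then $n\le t_k$ and so $u\le5b_k$. The deviation bound is then at most the width (2). If $N_k(s,a)=0$, the sets impose no constraint. $\square$

### B.2 Visits and episodes (proof of Lem. 4)

Episode $k$ plays a pair at most $N_k^++1$ times. So if step $t$ of episode $k$ is the $j$-th play of its pair since time $1$, then
$$
j\le2N_k^+(s_t,a_t)+1\le2n_t+3\le5n_t.
$$
Consider a pair played $J$ times up to time $T$. It contributes at most $\sum_{j\le J}\sqrt{5/j}\le5\sqrt J$ to the first sum, at most $5(1+\ln T)\le10\ell$ to the second, and at most $5\sqrt{T/(SA)}$ to the third. At most $S^{\mathtt C}A$ pairs are ever played. Adding their contributions gives the three bounds, using Cauchy–Schwarz for the first and $S^{\mathtt C}\le S$ for the third.

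An episode ended by rule (ii) has played some pair at least $N_k^+\ge N_k^\pm$ times, so it contributes at least $1$ to $\sum_t1/n_t$. If rule (i) ends episode $k$ in state $s$, then episode $k+1$ plays an action in $s$. Each state therefore triggers rule (i) at most twice. It follows that
$$
m\le1+2S^{\mathtt C}+10S^{\mathtt C}A\ell\le13S^{\mathtt C}A\ell.
$$

Finally, episode $k$ plays only the pairs $(s,\pi_k(s))$ with $s\in V_k$, so
$$
t_{k+1}-t_k\le\sum_{s\in V_k}\big(N_k(s,\pi_k(s))+2\big)\le t_k+2|V_k|\le3t_k.\qquad\square
$$
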